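# How Early Can Frozen-Feature Diffusion Models Memorize? The Role of Sampler Noise in Dynamical Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonnaire, Urfin, Biroli and Mézard found that diffusion models start to memorize after a training time proportional to the number $n$ of samples. We determine how far this law extends among score models that are linear in their parameters, have bounded features, and are trained by gradient flow. The answer depends on the noise level $\gamma$ of the continuous-time sampler, where $\gamma=1$ is DDPM and $\gamma=0$ is DDIM. For Gaussian data in dimension $d\gg\log n$ and a fixed diffusion horizon, no such model reproduces half of its training set before a time of order $\sqrt\gamma\,n$. A designed model attains this bound, up to logarithmic factors and an additive constant, for every $\gamma\le(\log n)^{-20}$. After a training time independent of $n$, its score is accurate, its training and test losses agree, and DDPM produces fresh samples, yet DDIM returns near-copies of the training data.

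A polynomial separation also occurs for random Fourier features, with uniform data on a torus of fixed dimension. Over a polynomial range of $n$, DDIM asymptotically generates a mixture of fresh samples and copies. The weight of the copies is $1-e^{-\tau/\tau_*}$ at training time $\tau$, where $\tau_*\ll n$ does not depend on $n$.

## 1 Introduction

A diffusion model that minimizes its training loss exactly returns its training samples. Bonnaire et al. [1] explained why this seldom happens in practice. Good samples appear after a training time $\tau_{\rm gen}$ that does not depend on $n$, whereas copies appear only after a time $\tau_{\rm mem}\propto n$. Any stopping time in between gives a useful model. They call this *implicit dynamical regularization*.

Their image experiments count the copies produced by the deterministic DDIM sampler. Their theory computes when the training and test losses of a random features network separate. The link between the two is the premise that a model must overfit before it can copy. We ask whether that premise holds for models with frozen features and, if it does not, how early copying can begin.

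**Contributions and theoretical picture.** After a training time $\tau$, a typical sample has changed the score by at most a relative amount of order $\tau/n$. Such a trace barely affects the loss, and a noisy sampler cannot detect it. A deterministic sampler can amplify it into a copy. We prove three results along these lines.

| Setting | DDPM ($\gamma=1$) | Sampler with less noise |
|---|---|---|
| Any bounded frozen features, Gaussian data, $d\gg\log n$ (Theorem 2.1) | $\tau_{\rm mem}\gtrsim n$ | $\tau_{\rm mem}\gtrsim\sqrt\gamma\,n$ |
| One designed model, same data (Theorem 2.2) | fresh samples for $C\le\tau\le n$ | copies from $\tau=\max(C,\sqrt\gamma\,n\log^{10}n)$ until $\tau=n$ |
| Wide random Fourier features, uniform data on a torus, $n$ in a polynomial range, $\tau\asymp\tau_*\ll n$ (Theorem 3.1) | correct in total variation | DDIM copies with probability $1-e^{-\tau/\tau_*}$ |

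These results do not contradict the theorems or experiments of [1]. They show that the delay linear in $n$ extends to the whole model class under a stochastic sampler, and that it does not extend under a deterministic one.

**Related works.**

- The linear law was also observed in [2]. Later analyses treat neural tangent kernels [4] and a softmax network that learns its features [5]. The closest sample-level result is [3]. For inner-product kernels and $n\asymp d$, it shows that the reverse SDE can avoid copying even after overfitting has begun. We prove the opposite separation, copying without overfitting, and identify its sharp dependence on the sampler.
- Generated samples can become biased towards the training set while the test loss is still decreasing [6]. An accurate score can yield blurred training points [7], and $L^2$ accuracy alone does not control the probability flow ODE [8]. In our examples the score is produced by gradient flow, and the same trained weights generalize under one sampler and copy under another.
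- The lower bound combines two known tools. One is the stability of convex training [9, 10], brought to diffusion models in [11]. The other is the privacy conferred by the noise of a sampler [12, 13].
- Features that trap individual samples appear in privacy backdoors [14] and in the extraction of samples from precise gradients [15]. Isolation by hashing goes back to [16]. In our construction nobody inspects the weights, since the ordinary sampler does the decoding.
- Theorem 3.1 rests on a connection with gravitational allocation [17, 18]. The exponential law of absorption times, obtained from Liouville's theorem, comes from that literature. Coulomb fields are used deliberately for generation in [19]. Here one arises from ordinary denoising training.

**Setting: frozen features and a family of samplers.** The training samples $x^1,\dots,x^n\in\mathbb R^d$ are iid with law $P_0$. As in [1], the noisy data are $x_t=e^{-t}x+\sqrt{\Delta_t}\,\xi$, with law $P_t$, where $\Delta_t=1-e^{-2t}$ and $\xi\sim\mathcal N(0,I_d)$. A *frozen-feature model* is

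$$\mathbf s_\theta(x,t)=\Phi(x,t)\,\theta,\qquad \|\Phi(x,t)\|_{\rm op}\le1. \tag{1}$$

The matrix $\Phi$ is independent of the data, measurable in $t$ and locally Lipschitz in $x$. The number of parameters is arbitrary. The network $A\tanh(Wx/\sqrt d)/\sqrt p$ of [1] is an example, with $\theta=A$.

Given a probability measure $w$ on $[0,T]$, set

$$\ell(\theta;x)=\int w(dt)\,\mathbb E_\xi\big\|\sqrt{\Delta_t}\,\mathbf s_\theta(x_t,t)+\xi\big\|^2,\qquad \mathcal L_{\rm train}=\frac1{nd}\sum_\nu\ell(\theta;x^\nu),\qquad \mathcal L_{\rm test}=\frac1d\,\mathbb E_{x\sim P_0}\ell(\theta;x).$$

Training is the gradient flow

$$\frac{d\theta}{d\tau}=-\frac d2\,\nabla\mathcal L_{\rm train},\qquad\theta(0)=0. \tag{2}$$

The training time of [1] equals $\tau/(2d)$, so their overfitting time is $\tau\asymp n$ on our clock. The score error is $\mathcal E_{\rm score}(t)=d^{-1}\mathbb E_{P_t}\|\mathbf s_\theta-\nabla\log P_t\|^2$.

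For $\gamma\in[0,1]$, the sampler outputs $X_T$, where

$$dX_s=\big[X_s+(1+\gamma)\,\mathbf s_\theta(X_s,T-s)\big]ds+\sqrt{2\gamma}\,dW_s,\qquad X_0\sim\mathcal N(0,I_d). \tag{3}$$

With the exact score and the exact initial law, every $\gamma$ gives the same output distribution. We call the endpoints $\gamma=1$ and $\gamma=0$ DDPM and DDIM, as they are the continuous-time limits of those samplers. We write

$$\pi_\nu(r)=\mathbb P\big(\|X_T-x^\nu\|\le r\ \big|\ x^1,\dots,x^n\big)$$

for the probability of reproducing sample $\nu$ to accuracy $r$.

## 2 Memorization time and sampler noise in high dimension

**A bound for all frozen features.** The first result is non-asymptotic. It only requires that $P_0$ give little mass to each ball.

**Theorem 2.1.** *Consider any model (1) trained by (2) for a time $\tau$. Suppose that every ball of radius $r$ has $P_0$-mass at most $e^{-H}$.*

*(i) The losses satisfy $\big|\sqrt{\mathbb E\mathcal L_{\rm test}}-\sqrt{\mathbb E\mathcal L_{\rm train}}\big|\le2\tau/n$.*

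*(ii) If $\gamma>0$, the expected fraction of indices $\nu$ with $\pi_\nu(r)\ge e^{-H/8}$ is at most*

$$\frac{8Td}{H}\,\frac{\tau^2}{\gamma n^2}+e^{-H/2}.$$

*(iii) If $\gamma=0$ and the trained drift $x+\mathbf s_\theta$ almost surely has one-sided Lipschitz constant at most $\Lambda\ge0$, the expected fraction with $\pi_\nu(r/2)\ge e^{-H/8}$ is at most $4T^2e^{2\Lambda T}d\tau^2/(rn)^2+e^{-H/2}$.*

For $P_0=\mathcal N(0,I_d)$ one can take $r=\sqrt d/2$ and $H=0.3d$. Thus, while $\tau\ll\sqrt\gamma\,n$, almost every training sample is exponentially unlikely to be generated. By part (iii), DDIM is also delayed until $\tau\asymp n$ if its flow expands distances at a bounded rate. This is one possible reason why the law is seen in the experiments of [1].

**A model that attains the bound.** The next theorem uses the same Gaussian data as [1], and its range includes their proportional regime $n\asymp d$.

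**Theorem 2.2.** *Fix $\varepsilon\in(0,1/4)$. Let $P_0=\mathcal N(0,I_d)$, let $T=20$, let $w$ be uniform, and let $n,d\to\infty$ with $\log n=o(d)$. There are constants $\tau_0,c,C>0$ depending only on $\varepsilon$, and a model (1) depending only on $(n,d,\varepsilon)$, such that the following holds for large $n$ and every $\tau\in[\tau_0,n]$.*

*(i) With probability at least $1-\varepsilon$, $\mathcal E_{\rm score}(t)\le\varepsilon$ for all $t$.*

*(ii) The DDPM output can be coupled to a sample $Y\sim P_0$, independent of the training set, so that $\|X_T-Y\|\le\varepsilon\sqrt d$ with probability at least $1-\varepsilon$.*

*(iii) Suppose that $\sqrt\gamma\,n\log^{10}n\le\tau$, which always holds for DDIM. Then $X_T$ lies within $\varepsilon\sqrt d$ of a training sample with probability at least $1-\varepsilon$.*

*(iv) Under the same condition, the expected fraction of indices with $\pi_\nu(\varepsilon\sqrt d)\ge c/n$ is at least $1-\varepsilon$.*

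*Properties (i)–(iii) can also be achieved with at most $Cd$ parameters.*

Distinct training samples are at distance $(\sqrt2+o(1))\sqrt d$. The outputs in (iii) therefore count as memorized under the nearest-neighbor ratio criterion of [1]. By Theorem 2.1(i), the expected gap between the losses vanishes whenever $\tau=o(n)$.

To combine the two theorems, let $\tau_{\rm mem}$ be the infimum of the times at which the expected fraction of indices with $\pi_\nu(\sqrt d/2)\ge n^{-2}$ is at least $1/2$.

**Corollary 2.3.** *In the setting of Theorem 2.2, there is an absolute constant $C$ such that, for large $n$ and $0\le\gamma\le(\log n)^{-20}$,*

$$\frac{\sqrt\gamma\,n}{40}\ \le\ \inf_{\text{models (1)}}\tau_{\rm mem}\ \le\ C+\sqrt\gamma\,n\log^{10}n.$$

*The lower bound holds for all $\gamma\le1$.*

**Mechanism.** On typical inputs, the learned score is slightly too strong during the first half of generation and slightly too weak during the second. DDPM has a restoring force that absorbs this error. DDIM has none, so it drifts into the interior of the Gaussian shell, which the loss does not probe. There the features contract the trajectory almost to the origin and later expand it again. The contraction erases the bulk of the initial noise. The expansion then magnifies what is left, which is the trace of a single training sample.

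The version with $Cd$ parameters concerns the other regime described in [1], architectural regularization. A small parameter count does not by itself prevent DDIM from copying, even when $n$ is superpolynomial in that count.

## 3 Generation dynamics of a Random Features Network

The model of Theorem 2.2 was built for the purpose. In fixed dimension, standard ingredients already give copying without overfitting.

**Setting.** Fix $d\ge2$ and let $P_0$ be uniform on $(\mathbb R/\mathbb Z)^d$. Its score is zero, so everything the network learns comes from the finite sample. We use the parametrization of Song and Ermon [20]. The noisy data are $x+\sigma\xi$, with $\sigma$ log-uniform on $[\delta,1]$. The score is $f(x)/\sigma$ for a single network $f$, and $\ell=\mathbb E\|f(x+\sigma\xi)+\xi\|^2$. We take

$$f(x)=A\varphi(x),\qquad\varphi(x)=p^{-1/2}\big(\cos k_i\!\cdot\!x,\ \sin k_i\!\cdot\!x\big)_{i\le p},$$

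and train $A$ by (2).

The frequencies $k_i\in2\pi\mathbb Z^d$ are iid, with probabilities proportional to $\int_\delta^Re^{-l^2|k|^2/2}dl$, where $R=\delta^{1/3}$. This is a $1/|k|$ spectrum between two cutoffs. Let $N_l$ be the periodized Gaussian density of standard deviation $l$. At infinite width the kernel is

$$K=\frac1Z\int_\delta^RN_l\,dl,\qquad Z=\int_\delta^RN_l(0)\,dl\asymp\delta^{1-d}.$$

The sampler starts from the uniform law and follows

$$dX_s=(1+\gamma)f(X_s)\,ds+\sqrt{2\gamma(1-s)}\,dW_s,\qquad 0\le s\le1-\delta.$$

Denote its output law by $Q_\gamma$, and put

$$L=\log(1/\delta),\qquad\tau_*=2ZL/\pi.$$

Neither the model nor $\tau_*$ depends on $n$. Let $P_n$ be the empirical measure. Let $\Pi$ move every point within distance $\delta L$ of the training set to its nearest training sample, and leave all other points fixed.

**Theorem 3.1.** *Fix $\lambda>0$ and $\beta\in(0,1/2)$. Take infinite width and $\tau=\lambda\tau_*$, and let $\delta\to0$ with $\delta^{1-d-\beta}\le n\le\delta^{-d+\beta}$. Then $\tau/n\to0$ and $\mathbb E[\mathcal L_{\rm test}-\mathcal L_{\rm train}]\to0$. Moreover, in probability,*

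$$\|Q_1-P_0\|_{\rm TV}\to0,\qquad\big\|\Pi_\#Q_0-e^{-\lambda}P_0-(1-e^{-\lambda})P_n\big\|_{\rm TV}\to0.$$

The radius $\delta L$ is polynomially smaller than the spacing $n^{-1/d}$ between samples, so $\Pi$ only rounds outputs that are already copies.

In the experiments of [1], the memorization curves for different $n$ collapse when plotted against $\tau/n$. Here they collapse without any rescaling. At the top of the range, $\tau_*\asymp n^{(d-1)/(d-\beta)}\log n$, which is close to $\sqrt n$ for $d=2$ and small $\beta$.

**Mechanism.** Averaging over noise levels and feature bandwidths turns the early gradient into a small Coulomb field, in which each sample attracts with charge $\lambda/n$. Between the samples this field has divergence approximately $\lambda$. The DDIM density there decays as $e^{-\lambda s}$, and the lost mass flows into the training points in equal shares. The field is too weak to affect DDPM.

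All proofs are in the Supplementary Material.

## 4 Conclusions

For bounded frozen features, gradient flow keeps the influence of a typical sample small until $\tau\asymp n$. Whether this prevents copying depends on the sampler. For Gaussian data in high dimension, the guaranteed delay is of order $\sqrt\gamma\,n$, and for small $\gamma$ this cannot be improved beyond logarithms. For DDIM, agreement between the training and test losses does not certify that the samples are new.

**Limitations and future works.**

- Theorem 2.2 is a worst-case construction with vector-valued features that depend on $n$. It makes no claim about U-Nets or about the tanh network of [1].
- Theorem 3.1 uses uniform data, and its gain $n/\tau_*$ is below $n^{1/d}$. Whether a standard architecture shows a large separation in high dimension remains open.
- Both examples share weights across noise levels, and training and sampling are in continuous time.
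- The logarithmic factors are not optimized, and we do not prove tightness for $\gamma>(\log n)^{-20}$.

---

# Supplementary Material

## A Proofs of the analytical results

### A.1 Notations

We write $\mathbb E_\nu$ for the average over the noise level and over $\xi$ at the sample $x^\nu$, and $\hat{\mathbb E}=n^{-1}\sum_\nu\mathbb E_\nu$. "With high probability" means with probability tending to one. Symbols introduced inside a proof are local to it.

### A.2 Stability of the learning dynamics

In both Sections 2 and 3, the loss has the form $\ell(\theta;x^\nu)=\mathbb E_\nu\|\Psi\theta+\xi\|^2$ for a random matrix $\Psi$ with $\|\Psi\|_{\rm op}\le1$. Let $\theta^\nu$ solve (2) with the $\nu$-th term deleted and the factor $1/n$ kept. Then $\theta^\nu$ is independent of $x^\nu$. Put $D_\nu=\theta-\theta^\nu$.

**Lemma A.1.** *For every training set, $n^{-1}\sum_\nu\|D_\nu(\tau)\|^2\le d\tau^2/n^2$. Moreover, the inequality of Theorem 2.1(i) holds.*

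*Proof.* Subtracting the two flows gives

$$\dot D_\nu=-\Big(\frac1n\sum_{\nu'\ne\nu}\mathbb E_{\nu'}\Psi^{\mathsf T}\Psi\Big)D_\nu-\frac1n\,\mathbb E_\nu\big[\Psi^{\mathsf T}(\Psi\theta+\xi)\big].$$

The matrix in parentheses is positive semidefinite, and the last term has norm at most $\sqrt{\ell(\theta;x^\nu)}/n$. By Cauchy–Schwarz,

$$\|D_\nu(\tau)\|^2\le\frac{\tau}{n^2}\int_0^\tau\ell(\theta(\tau');x^\nu)\,d\tau'.$$

Average over $\nu$, and use that $\mathcal L_{\rm train}$ decreases from its initial value $1$.

For the second claim, let $x'$ be a fresh sample and $\nu$ a uniform index. The variables $\ell(\theta^\nu;x')$ and $\ell(\theta^\nu;x^\nu)$ have the same law. Since $\sqrt\ell$ is $1$-Lipschitz in $\theta$, replacing $\theta^\nu$ by $\theta$ changes the $L^2$ norm of either square root by at most $\sqrt d\,\tau/n$. ∎

### A.3 Proof of Theorem 2.1

Part (i) is contained in Lemma A.1. Define $\pi_\nu'$ like $\pi_\nu(r)$, but for the sampler that uses $\theta^\nu$. Its output is independent of $x^\nu$, so $\mathbb E\pi'_\nu\le e^{-H}$ and

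$$\mathbb P\big(\pi'_\nu\ge e^{-H/2}\big)\le e^{-H/2}. \tag{4}$$

For (ii), fix the data. By Girsanov's theorem, the likelihood ratio between the two path laws is

$$\mathcal R=\exp\Big(\int U\cdot dW-\tfrac12\int\|U\|^2ds\Big),\qquad U=\frac{(1+\gamma)\Phi D_\nu}{\sqrt{2\gamma}}.$$

Along every path, $\int\|U\|^2ds\le K_\nu:=2T\|D_\nu\|^2/\gamma$. The square $\mathcal R^2$ is an exponential martingale multiplied by $\exp\int\|U\|^2ds$, so $\mathbb E\mathcal R^2\le e^{K_\nu}$. Cauchy–Schwarz gives

$$\pi_\nu(r)^2\le e^{K_\nu}\pi'_\nu.$$

Hence $\pi_\nu(r)\ge e^{-H/8}$ forces either $K_\nu\ge H/4$ or $\pi'_\nu\ge e^{-H/2}$. Markov's inequality, Lemma A.1 and (4) give the claim.

For (iii), start the two flows at the same point. By Grönwall's inequality their outputs differ by at most $Te^{\Lambda T}\|D_\nu\|$. If this is at most $r/2$, then $\pi_\nu(r/2)\le\pi'_\nu$. Conclude in the same way. ∎

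### A.4 Proof of Theorem 2.2

Fix $\eta\le10^{-3}$, small in terms of $\varepsilon$. Constants may depend on $\eta$ unless they are called absolute. We work along an arbitrary admissible sequence $(n,d,\tau,\gamma)$, which gives the uniformity in the statement.

**The features.** Set

$$M=\log n,\qquad\omega=M^{-2},\qquad\zeta=M^{-4},\qquad J=\lceil2/\eta^2\rceil,$$

and choose the integer $k$ with $\eta/2<n2^{-k}\le\eta$. Write $x=(u,y)$, where $u$ consists of $J$ blocks of $k$ coordinates and $y\in\mathbb R^m$, with $m=d-Jk\sim d$. Let $\rho=\|y\|/\sqrt m$.

Let $T_0\approx10.25$ solve $\int_0^{T_0}\Delta_t\,dt=\int_{T_0}^T\Delta_t\,dt$. Put $\chi(t)=1$ for $t>T_0$ and $\chi(t)=-1$ otherwise. Define

$$h(\rho)=\min(M,1/\rho)\ \text{ for }\rho\le1-5\eta,\qquad h(\rho)=\eta\ \text{ for }\rho\ge1-4\eta,$$

with affine interpolation in between. The radial feature is

$$F(y,t)=\big(1+\chi(t)h(\rho)\big)\min(1,2/\rho)\,y,\qquad\|F\|\le3\sqrt m.$$

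A *cell* is a pair $a=(j,b)$ with $1\le j\le J$ and $b\in\{\pm1\}^k$. Its feature is

$$\psi_a=2^{-j}q_a(u)\,g(\rho,t),\qquad q_a(u)=\prod_{i=1}^k\min\big(1,(b_iu_{j,i})_+/\omega\big).$$

The gate is $g=1$ for $t\le\zeta$, $g=0$ for $\zeta<t\le T_0$, and $g=\min(1,(2-4\rho)_+)$ for $t>T_0$. The cells are thus written at low noise and read near the origin at high noise.

The model is

$$\mathbf s_\theta=\Big(0,\ -\alpha F+\sum_a\psi_aB_a\Big),\qquad\theta=\big(6\sqrt m\,\alpha,\ (B_a)_a\big),\quad\alpha\in\mathbb R,\ B_a\in\mathbb R^m.$$

At most one cell per block is active at any point. Hence $\sum_a\psi_a\le1$ and $\|\Phi\|_{\rm op}^2\le\frac14+\sum_j4^{-j}<1$.

**Training.** Define

$$\mu=\frac1T\int_0^\zeta\Delta_t\,dt\asymp M^{-8},\qquad z_{\nu,a}=\frac1{\mu T}\int_0^\zeta\Delta_t\,\mathbb E_\xi\, q_a(u^\nu_t)\,dt\in[0,1].$$

**Lemma A.2.** *There is a constant $\tau_0$ such that, with high probability, for $\tau_0\le\tau\le n$,*

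$$|\alpha-1|\le2\eta^2,\qquad\bar B:=\max_a\frac{\|B_a\|}{\sqrt m}\le C\mu M,\qquad B_a=\kappa\Big(2^{-j}\sum_\nu z_{\nu,a}y^\nu+o(\sqrt m)\Big).$$

*The error is uniform in $a=(j,b)$, and $\kappa\asymp\mu\tau/n$ does not depend on $a$.*

*Proof.* For each cell, the $z_{\nu,a}$ are independent with mean at most $2^{-k}$. There are $O(n)$ cells, so a Chernoff bound gives $\max_a\sum_\nu z_{\nu,a}\le3M$ with high probability. Since $\log n=o(m)$, also $\|y^\nu\|=(1+o(1))\sqrt m$ for all $\nu$ with high probability. We work on these two events.

By Gaussian concentration, for all $\nu$ and $t$ the noisy point has $|\rho-1|\le\eta$ except with probability $e^{-cm}$. While $|\alpha|\le2$ and $\bar B\le1$, we may therefore replace $F$ by $(1+\chi\eta)y$ and $g$ by $\mathbf 1_{t\le\zeta}$ under $\hat{\mathbb E}$. The error is $O(e^{-c'm})=o(\mu/n)$.

In terms of $y$-components, the flow (2) reads

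$$36m\,\dot\alpha=\hat{\mathbb E}\big[F\cdot(\Delta_t\mathbf s_\theta+\sqrt{\Delta_t}\,\xi)\big],\qquad\dot B_a=-\hat{\mathbb E}\big[\psi_a(\Delta_t\mathbf s_\theta+\sqrt{\Delta_t}\,\xi)\big].$$

Let $\bar\Delta=T^{-1}\int_0^T\Delta_t\,dt$. Because $\int\chi\Delta_t\,dt=0$, the first equation becomes

$$36\,\dot\alpha=\bar\Delta-\bar\Delta(1+\eta^2)\alpha+O(\bar B)+o(1). \tag{5}$$

For $t\le\zeta$, the feature $\psi_a$ depends only on $u$, so it is independent of the noise in $y$. Also $e^{-t}=1+O(\zeta)$ and $\zeta M\to0$. The second equation becomes

$$\dot B_a=\frac\mu n\Big(2^{-j}(1-\eta)\,\alpha\sum_\nu z_{\nu,a}y^\nu+O(\bar BM\sqrt m)+o(\sqrt m)\Big). \tag{6}$$

For $\tau\le n$, (6) gives $\bar B\le C\mu M$. Then (5) gives, uniformly in $\tau$,

$$\alpha=\frac{1-e^{-\bar\Delta(1+\eta^2)\tau/36}}{1+\eta^2}+o(1).$$

So the provisional bounds $|\alpha|\le2$ and $\bar B\le1$ are never reached. Choose $\tau_0$ such that $|\alpha-1|\le2\eta^2$ and $\int_0^\tau\alpha\ge\tau/2$ for $\tau\ge\tau_0$. Since $\bar BM\to0$, integrating (6) proves the lemma with $\kappa=(1-\eta)(\mu/n)\int_0^\tau\alpha$. ∎

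**Score error and DDPM.** On the shell $1-4\eta\le\rho\le2$, the $y$-component of the score is $-\alpha(1+\chi\eta)y+o(\sqrt m)$. The $u$-component involves only $o(d)$ coordinates. Hence $\mathcal E_{\rm score}(t)\le2\eta^2$ for large $n$, which proves (i).

For (ii), let $Y_s$ solve $dY=-Y\,ds+\sqrt2\,dW$, with the same initial point and Brownian motion as DDPM. This process is stationary with law $P_0$ and is independent of the data. Its $y$-component has $\rho=1+o(1)$ uniformly on $[0,T]$ with high probability. Indeed, $\rho^2-1$ has drift $-2(\rho^2-1)$ and a martingale part of variance $O(1/m)$.

Let $e$ be the $y$-component of $X-Y$. As long as $\|e\|\le3\eta\sqrt m$, the sampler has $|\rho-1|\le4\eta$, and

$$\Big\|\frac{de}{ds}+e\Big\|\le\big((2\eta+5\eta^2)(1+4\eta)+o(1)\big)\sqrt m<2.5\,\eta\sqrt m.$$

Since $e(0)=0$, the threshold $3\eta\sqrt m$ is never reached. Both $u$-components are $O(\sqrt M)=o(\sqrt d)$ in probability. This proves (ii).

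**Selection of a training sample.** From now on, $\sqrt\gamma\le\tau/(nM^{10})\le M^{-10}$. The $u$-component of the sampler solves $du=u\,ds+\sqrt{2\gamma}\,dW$. With probability $1-O(Jk\omega+Jk\gamma/\omega^2)\to1$, every coordinate starts with modulus at least $2\omega$, and no coordinate of $e^{-s}u_s$ moves by more than $\omega$.

Let $a_j$ be the cell given by the initial signs in block $j$. On the event above, $q_{a_j}=1$ throughout the trajectory, so

$$\sum_a\psi_aB_a=g\,v,\qquad v:=\sum_j2^{-j}B_{a_j}.$$

For $a=(j,b)$, let $I_{\nu,a}$ indicate that block $j$ of $u^\nu$ has sign pattern $b$. The sum $\sum_b|q_{(j,b)}(u_t^\nu)-I_{\nu,(j,b)}|$ is at most $2$. It vanishes unless some noisy coordinate in the block has changed sign or has modulus below $\omega$. For $t\le\zeta=\omega^2$, this has probability $O(k\omega)$. By symmetry in $b$,

$$\mathbb E\sum_\nu|z_{\nu,a}-I_{\nu,a}|\le Cn2^{-k}k\omega\to0.$$

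The cells $a_j$ are independent of the data. Lemma A.2 therefore gives, with high probability,

$$v=\kappa\Big(\sum_j4^{-j}\sum_\nu I_{\nu,a_j}\,y^\nu+o(\sqrt m)\Big).$$

The counts $n_j=\sum_\nu I_{\nu,a_j}$ are independent $\mathrm{Bin}(n,2^{-k})$ variables. Let $j_*$ be the first index with $n_j\ge1$. We exclude three events.

- No such index exists. This has probability at most $e^{-J\eta/2}\le\eta$.
- The count $n_{j_*}$ is at least $2$. Given $j_*$, this has probability at most $n2^{-k}\le\eta$.
- The sum $\sum_{j>j_*}4^{j_*-j}n_j$ exceeds $\sqrt\eta$. Given $j_*$, this has probability at most $\sqrt\eta/3$, by Markov's inequality.

With probability at least $1-\sqrt\eta-o(1)$, the cell $a_{j_*}$ thus contains a unique sample $\nu_*$, and

$$v=\kappa4^{-j_*}(y^{\nu_*}+e_*),\qquad\|e_*\|\le2\sqrt{\eta m}. \tag{7}$$

The same bound holds conditionally on $j_*=1$. On the event (7),

$$\frac{\|v\|}M\ge\frac{c\,\tau\sqrt m}{nM^9},\qquad\text{so that}\qquad\sqrt{\gamma m}=o(\|v\|/M). \tag{8}$$

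**Contraction.** Put $\bar\alpha=(1+\gamma)\alpha$, so that $|\bar\alpha-1|\le3\eta^2$. Since $h\ge\eta$, for $\rho\le2$ we have

$$y-\bar\alpha F=-\chi\tilde h\,y,\qquad\tilde h:=\bar\alpha h+\chi(\bar\alpha-1)\in[0.99h,\ 1.01h].$$

The first phase, $t>T_0$, lasts more than $9.7$ time units. Let $\bar y$ solve its equation without noise, from the same initial point:

$$\frac{d\bar y}{ds}=-\tilde h\,\bar y+(1+\gamma)g\,v.$$

Initially $\rho=1+o(1)$, and $\|v\|/\sqrt m\le\bar B=o(1/M)$. Above $1-5\eta$ we have $d\rho/ds\le-0.99\eta\rho$. On $[1/M,1-5\eta]$ we have $d\rho/ds\le-0.98$. Hence $\bar y$ enters $\{\rho\le1/M\}$ before $s=6.3$ and stays there.

In this ball $g=1$, and $\tilde h$ equals a constant $M'\in[0.99M,1.01M]$. At least $3.4$ time units remain, so the phase ends with

$$\bar y=(1+\gamma)v/M'+O(n^{-3}\sqrt m).$$

To restore the noise, write $F=\phi(\rho)\,y/\rho$ with $\phi=(1+h)\min(\rho,2)$. The Jacobian of $F$ is symmetric, with eigenvalues $\phi/\rho\ge0$ and $\phi'\ge-C$. The map $y\mapsto gv$ is $1$-Lipschitz. With $v$ held fixed, the drift therefore has a one-sided Lipschitz constant independent of $n$.

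Itô's formula and Grönwall's inequality give $\mathbb E\|y-\bar y\|^2\le C\gamma m$ for the noisy equation with $v$ fixed, conditionally on the data and on $X_0$. That equation coincides with the sampler on the event that the cells do not change. By (8), outside an event of vanishing probability, the first phase ends at

$$y_1=\frac{1+\gamma}{M'}\big(v+o(\|v\|)\big),\qquad n^{-2}\le\rho(y_1)=o(1). \tag{9}$$

**Expansion.** For $\zeta<t\le T_0$ the equation is $dy=r(\rho)\,y\,ds+\sqrt{2\gamma}\,dW$. Here $r\ge0$ everywhere, and $r=\tilde h$ for $\rho\le2$. With $G=\exp\int r\,ds\ge1$,

$$y=G\,(y_1+\mathcal M),\qquad\mathcal M=\sqrt{2\gamma}\int G^{-1}dW.$$

Doob's inequality gives $\mathbb E\sup\|\mathcal M\|^2\le8T\gamma m$. By (8) and (9), $\sup\|\mathcal M\|=o(\|y_1\|)$ in probability. So the direction of $y$ changes by $o(1)$, and $\rho=(1+o(1))z$, where $z=G\rho(y_1)$ is nondecreasing.

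While $z\le1-6\eta$, we have $dz/ds\ge0.98\min(Mz,1)$. Since $z$ starts above $n^{-2}$, it reaches $1-6\eta$ within $4$ time units. While $1\le z\le3/2$, we have $dz/ds\le1.01\eta z$. The phase therefore ends with $1-6\eta\le z\le e^{11\eta}$.

The last interval has length $\zeta$ and drift $O(\sqrt m)$, so it moves $y$ by $o(\sqrt m)$. The $u$-components of the output and of all training samples are $O(\sqrt M)$ in probability. Together with (7) and (9), this gives

$$\|X_T-x^{\nu_*}\|\le C_0\sqrt{\eta d}$$

with an absolute constant $C_0$. For small $\eta$, this proves (iii).

**Coverage of the training set.** Let $\mathcal C_\nu$ be the event that $\nu$ is the only sample in cell $a_1$ and that $\|X_T-x^\nu\|\le\varepsilon\sqrt d$. Given the data, its probability $p_\nu$ is at most $2^{-k}$. The argument above, conditioned on $j_*=1$, gives

$$\sum_\nu\mathbb Ep_\nu\ge\mathbb P(n_1\ge1)\big(1-\sqrt\eta-o(1)\big)\ge n2^{-k}(1-2\sqrt\eta).$$

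Apply Markov's inequality to the nonnegative variable $1-2^kp_\nu$. The expected fraction of indices with $p_\nu<2^{-k-1}$ is at most $4\sqrt\eta$. Since $2^{-k-1}\ge\eta/(4n)$, this proves (iv).

**The model with $Cd$ parameters.** Keep only the $J$ cells $a_j=(j,(+,\dots,+))$, and replace $q_{a_j}$ by $1$ for $t>T_0$. The model now has $1+Jm$ parameters. Lemma A.2 is unchanged, because the modification acts only where $\rho<1/2$. The sampler reads these fixed cells, which are again independent of the data, so the proofs of (i)–(iii) apply. ∎

### A.5 Proof of Corollary 2.3

By Anderson's inequality and a Chernoff bound, any ball of radius $\sqrt d/2$ has Gaussian mass at most $(e^{3/4}/4)^{d/2}\le e^{-0.3d}$. Take $H=0.3d$, and note that $n^{-2}\ge e^{-H/8}$ for large $n$. For $\gamma>0$ and $\tau\le\sqrt\gamma\,n/40$, Theorem 2.1(ii) bounds the reproduced fraction by $1/3+o(1)$. For $\gamma=0$ the lower bound is trivial.

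For the upper bound, apply Theorem 2.2(iv) with $\varepsilon=1/5$ and $\tau=\max(\tau_0,\sqrt\gamma\,n\log^{10}n)\le n$. ∎

### A.6 Proof of Theorem 3.1

Constants may depend on $d$, $\lambda$ and $\beta$. Put $a=\delta^{1-d}/n$, so that $\delta^{1-\beta}\le a\le\delta^\beta$. Then $\tau/n\le CLa\to0$, and Lemma A.1 gives the statement about the losses.

**The learned field.** Gaussian integration by parts turns (2) into $\dot f=b-\mathcal Tf$, where

$$\mathcal Tf(x)=\hat{\mathbb E}\big[K(x-x^\nu-\sigma\xi)\,f(x^\nu+\sigma\xi)\big],\qquad b(x)=\hat{\mathbb E}\big[\sigma\,\nabla K(x-x^\nu-\sigma\xi)\big].$$

Since $\sigma$ has density $1/(L\sigma)$,

$$\tau b=\lambda\,\nabla G*P_n,\qquad G=\frac2\pi\int_\delta^R\!\!\int_\delta^1N_{\sqrt{l^2+\sigma^2}}\,d\sigma\,dl=\frac2\pi\int\vartheta(\rho)\,\rho\,N_\rho\,d\rho.$$

Here $\vartheta(\rho)$ is the angle of the arc of radius $\rho$ inside the rectangle $[\delta,R]\times[\delta,1]$:

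$$\vartheta(\rho)=\begin{cases}\pi/2-2\arcsin(\delta/\rho),&2\delta^2\le\rho^2\le R^2+\delta^2,\\ \arcsin(R/\rho)-\arcsin(\delta/\rho),&R^2+\delta^2\le\rho^2\le1+\delta^2,\\ \arcsin(R/\rho)-\arccos(1/\rho),&1+\delta^2\le\rho^2\le1+R^2.\end{cases}$$

This function increases from $0$ to $\pi/2-o(1)$ on the first interval and then decreases to $0$. The heat equation reads $\partial_\rho N_\rho=\rho\,\nabla^2N_\rho$. Integrating by parts,

$$\nabla^2G=-\frac2\pi\int\vartheta'(\rho)\,N_\rho\,d\rho=N_--N_+, \tag{10}$$

where $N_+$ collects the part with $\vartheta'>0$ and $N_-$ the rest. Both are nonnegative and have mass $1-o(1)$.

The scales $\rho\le\delta\sqrt L$ carry all but $o(1)$ of $N_+$. Thus $N_+$ has mass $1-o(1)$ in the ball of radius $r:=\delta L$. All scales in $N_-$ exceed $R$, so a variance computation gives

$$\mathbb E\|N_-*P_n-1\|_1\le C(nR^d)^{-1/2}+o(1)\to0. \tag{11}$$

**Uniform bounds.** Let $|x|$ denote the distance to $0$ on the torus. For $\rho\le2$, we have $N_\rho+\rho|\nabla N_\rho|\le C\rho^{-d}e^{-c|x|^2/\rho^2}$. Integrating over scales gives

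$$ZK+|\nabla G|\le C(|x|+\delta)^{1-d},\qquad\int ZK\le R,\qquad\int Z|\nabla K|\le CL.$$

In particular, $n^{-1}\int|\nabla G|^2\le CLa\delta\le CLa^2\delta^\beta$.

For any deterministic $g$ with Lipschitz constant at most $\delta^{-C}$, Bernstein's inequality on a net gives, with high probability,

$$\Big\|g*P_n-\int g\Big\|_\infty\le C\Big(\frac Ln\int|g|^2\Big)^{1/2}+\frac{CL}n\|g\|_\infty+\delta^2. \tag{12}$$

Put $r_1=\delta^{1-\beta/(2d)}$. Using a smooth radial cutoff, split $\nabla G=V_{\rm near}+V_{\rm far}$, where $V_{\rm far}=0$ on $|x|\le r_1$ and $V_{\rm near}=0$ on $|x|\ge2r_1$. Both parts are odd, so their integrals vanish. Apply (12) to $\nabla G$, to $V_{\rm far}$, and to the nonnegative function $\mathbb E_\sigma[ZK*N_\sigma]$. This yields

$$\|\nabla G*P_n\|_\infty\le CLa,\qquad\|V_{\rm far}*P_n\|_\infty\le CLa\,\delta^{\beta/4},\qquad\tau\|\mathcal T\|_{\infty\to\infty}\le CL(R+La)\le\delta^c.$$

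Since $f=\int_0^\tau e^{-\tau'\mathcal T}b\,d\tau'$, we have $\|f\|_\infty\le CLa$ at all times up to $\tau$. The remainder $e=f-\tau b=-\int_0^\tau\mathcal Tf\,d\tau'$ therefore satisfies

$$\|e\|_\infty\le CLa\,\delta^c,\qquad\|\operatorname{div}e\|_1\le\tau\|\nabla K\|_1\cdot CLa\le CL^3a\to0. \tag{13}$$

**The stochastic sampler.** With $f=0$, the sampler preserves the uniform law. Girsanov's theorem gives

$$\mathrm{KL}(P_0\,\|\,Q_1)\le\int_\delta^1\frac{\|f\|_\infty^2}\sigma\,d\sigma\le CL^3a^2\to0.$$

Pinsker's inequality proves the first limit.

**Training samples are traps.** Call $\nu$ *isolated* if no other sample lies within $3r_1$ of $x^\nu$. The expected fraction of non-isolated samples is at most $Cnr_1^d\le C\delta^{\beta/2}$. Let $\mathcal B_\nu$ be the ball of radius $r$ around $x^\nu$. For isolated $\nu$, the only contribution to $V_{\rm near}*P_n$ on $\partial\mathcal B_\nu$ comes from $x^\nu$ itself.

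Near the origin, $G$ is a mixture of radial Gaussians plus periodic images whose total gradient is $O(1)$. Every radial Gaussian pulls inward. Keeping only the scales $\rho\in[r,2r]$, where $\vartheta\ge1$, shows that the inward component of $\nabla G$ at radius $r$ is at least $cr^{1-d}$. The inward component of $f$ on $\partial\mathcal B_\nu$ is therefore at least

$$a\big(cL^{1-d}-CL\delta^{\beta/4}-CL\delta^c\big)>0.$$

Let $\Omega$ be the complement of the isolated balls, and let $\mathcal J_\nu=-\int_{\mathcal B_\nu}\operatorname{div}f$ be the inward flux through $\partial\mathcal B_\nu$. Equations (10), (11) and (13) give

$$\Big\|\operatorname{div}f-\lambda+\frac\lambda n\sum_{\nu\text{ isolated}}N_+(\cdot-x^\nu)\,\mathbf 1_{\mathcal B_\nu}\Big\|_1\to0$$

in probability. The balls have total volume $o(1)$, so

$$\int_\Omega|\operatorname{div}f-\lambda|\to0,\qquad\sum_{\nu\text{ isolated}}\Big|\mathcal J_\nu-\frac\lambda n\Big|\to0. \tag{14}$$

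**The deterministic sampler.** The DDIM density is smooth and solves $\partial_sq+\operatorname{div}(qf)=0$ with $q_0=1$. The difference $E_s=q_s-e^{-\lambda s}$ satisfies

$$\partial_sE+\operatorname{div}(Ef)=e^{-\lambda s}(\lambda-\operatorname{div}f).$$

Hence $\partial_s|E|+\operatorname{div}(|E|f)\le|\operatorname{div}f-\lambda|$ almost everywhere. Integrate over $\Omega\times[0,1-\delta]$, and let $\mathbf n$ be the unit normal to the boundary. The field points out of $\Omega$ on the whole boundary, so

$$\int_\Omega|E_{1-\delta}|+\sum_{\nu\text{ isolated}}\int_0^{1-\delta}\!\!\int_{\partial\mathcal B_\nu}|E_s|\,|f\cdot\mathbf n|\,ds\ \le\ \int_\Omega|\operatorname{div}f-\lambda|\to0. \tag{15}$$

The first term shows that the output density on $\Omega$ is $e^{-\lambda}$, up to a vanishing $L^1$ error. The final mass of an isolated ball is

$$Q_0(\mathcal B_\nu)=|\mathcal B_\nu|+\mathcal J_\nu\int_0^{1-\delta}e^{-\lambda s}ds+\int_0^{1-\delta}\!\!\int_{\partial\mathcal B_\nu}E_s\,|f\cdot\mathbf n|\,ds.$$

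By (14) and (15),

$$\sum_{\nu\text{ isolated}}\Big|Q_0(\mathcal B_\nu)-\frac{1-e^{-\lambda}}n\Big|\to0.$$

The balls around the non-isolated samples lie in $\Omega$ and have vanishing total volume, so their union has vanishing $Q_0$-mass. Their centers have vanishing $P_n$-mass. This proves the second limit. ∎
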